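# When Risk Curves Reveal Sales Records: A Memorization Threshold for Quantile-Regression-Based Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Hong and Yan (2025) size supply chain loans with a generative model, QRGMM, that fits quantile regressions on a grid of size $m=\sqrt n$ to $n$ confidential sales records. We ask when the fitted quantiles contain the records themselves. With $p$ features, no adversary can exactly recover more than $mp$ records on average. We show that this bound gives the true threshold in several settings. Our main result concerns seller and product identifiers. For every seller–product graph, and independent bounded sales with bounded densities, almost every record appears verbatim among its own fitted quantiles once $m$ is much larger than the number of records per seller. The result is nonasymptotic and does not require a correct quantile model. For identifiers combined with a pretrained backbone, and for Gaussian features, almost every sales figure can also be read off without knowledge of any other record. In balanced designs, the rule $m=\sqrt n$ therefore passes from negligible to almost complete memorization at $p\asymp\sqrt n$.

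## 1. Introduction

Lenders to cross-border e-commerce sellers use sales data in place of conventional collateral. Zhang et al. (2025) turn these data into curves of default probability and expected loss, indexed by the loan level. Their tool is Quantile-Regression-based Generative Metamodeling (QRGMM; Hong et al., 2023). They treat confidentiality mainly as a matter of secure data access and governance. However, the curves are meant to be shown to decision-makers, so it also matters what the curves disclose.

There is a specific reason for concern. A linear quantile regression with $p$ features passes exactly through $p$ records (Koenker and Bassett, 1978), and QRGMM fits $m-1$ of them. In the synthetic experiment of Zhang et al., $mp$ is about $4.6n$. This raises the question studied here: *how fine can the grid be before the risk curves contain the individual sales figures?*

Counting parameters gives only an upper bound, since the same few records could be interpolated at every level. Regression rank scores (Gutenbrunner and Jurečková, 1992) show that each record is interpolated at some real level, but the grid may miss that level. Portnoy (1991) counts the changes of the interpolated set for fixed $p$, which does not determine how long a given record stays in it.

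Existing reconstruction results address other mechanisms. Kasiviswanathan et al. (2013) and Annamalai et al. (2024) solve linear systems built from the covariates of all records. Balle et al. (2022) assume that all records but one are known. Haim et al. (2022) and Iurada et al. (2025) recover inputs from the weights of overparameterized models, and the latter obtain a parameter-count threshold for random features. We know of no earlier threshold for quantile regression, where each individual fit may have $p\ll n$.

Our contributions are as follows.

- We reduce memorization on a grid to a property of one level at a time.
- We verify this property for every seller–product graph by a network flow argument, and for designs with one identifier and relatively few other features.
- In two settings, we give decoders that need only the target's covariates, almost surely return no wrong value, and recover almost all records.

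Section 2 formulates the problem and Section 3 gives the reduction. Section 4 treats identifiers and the choice of $m$. Section 5 presents the decoders, and Section 6 concludes.

## 2. QRGMM and Memorization Formulation

### 2.1 The QRGMM Algorithm

Let $(x_i,y_i)_{i=1}^n$ be the records. The design matrix $X\in\mathbb R^{n\times p}$ has rank $p$, and its column space contains the constant vector $\mathbf 1$. For $\tau_j=j/m$, $1\le j\le m-1$, let $\hat\beta(\tau_j)$ minimize
$$\sum_i\rho_{\tau_j}(y_i-x_i^\top b),\qquad \rho_\tau(e)=(\tau-\mathbb I\{e\le0\})e.$$
If there are several minimizers, take the lexicographically smallest.

At covariates $x$, QRGMM interpolates the values $x^\top\hat\beta(\tau_j)$ linearly, extends them as constants at both ends, and evaluates the result at a uniform level. The *sorted generator* first sorts these values, which is the usual way to apply rearrangement (Chernozhukov et al., 2010) on a grid. For output $\hat Y(x)$ and unit revenue $r$, the default curve is $\hat r_1(l\,|\,x)=\Pr\{r\hat Y(x)<l\}$.

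### 2.2 Memorization Formulation

Record $i$ is *interpolated* at level $\tau$ if $x_i^\top\hat\beta(\tau)=y_i$. Define
$$N_i=\#\{j:\ x_i^\top\hat\beta(\tau_j)=y_i\}.$$
The sorted generator at $x_i$ outputs exactly $y_i$ with probability at least $(N_i-1)/m$. Thus, if $N_i\ge2$, its default curve jumps at the seller's actual revenue $l=ry_i$.

The following assumption is in force until Section 5.2.

**Assumption 1.** The design is fixed. The $y_i$ are independent, take values in $[0,B]$, and have densities bounded by $\bar f$. Write $M=\bar fB\ge1$.

The distribution $F_i$ of $y_i$ may depend on the record in any way. In particular, arbitrary seller–product interactions are allowed.

## 3. Constructing Capture Windows for Sales Records

### 3.1 Rank Scores and Windows

The lexicographic solution minimizes the loss plus $\xi^\top b$, where $\xi=(s,s^2,\dots,s^p)$, for all sufficiently small $s>0$ (the perturbation method of Charnes, 1952). The bound on $s$ does not depend on $y$, because the slopes of the loss along its edges range over a finite set determined by the design and the grid.

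Write $\hat y_i$ for fitted values and $e_i=y_i-\hat y_i$ for residuals. Optimality means that there are *scores* $a\in[0,1]^n$ with
$$X^\top a=\tau X^\top\mathbf 1-\xi,\qquad a_i=0\ \text{ if } e_i>0,\qquad a_i=1\ \text{ if } e_i<0.\tag{1}$$

The curve $s\mapsto\xi$ meets each affine hyperplane finitely often. We may therefore choose $s$ so that, for every solution of the linear equation in (1), the rows with $0<a_i<1$ span $\mathbb R^p$. The perturbed minimizer is then unique for every $y$. Almost surely, no linearly dependent set of rows can be interpolated. Hence exactly $p$ records are interpolated, they are those with fractional scores, and the scores are unique.

If two solutions of (1) share the response $y_i$, then
$$(a_i'-a_i)(\hat y_i'-\hat y_i)\ge0.\tag{2}$$

**Lemma 1.** *Fix a level and all responses except $y_i$, and let $y_i$ range over $\mathbb R$.*

*(a) There are $-\infty\le L\le R\le\infty$ such that $e_i>0$ exactly when $y_i>R$, and $e_i<0$ exactly when $y_i<L$. The solution is constant on each of these half-lines, with $\hat y_i=R$ and $\hat y_i=L$, respectively.*

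*(b) Under Assumption 1, $\Pr\{0<|e_i|\le\epsilon\}\le2\bar f\epsilon$.*

*(c) If $L$ and $R$ are finite, mark the solutions for $y_i>R$ and $y_i<L$ by $+$ and $-$. Then*
$$R-L=\sum_{k\ne i}|a_k^--a_k^+|\,|e_k^--e_k^+|.\tag{3}$$

*Proof.* A solution with $e_i>0$ still satisfies (1) when $y_i$ is replaced by any value at least $\hat y_i$. Two such solutions both apply for large $y_i$, so they coincide. Negative residuals are symmetric. This proves (a), and (b) follows by conditioning on the other responses. For (c), multiply $X^\top(a^--a^+)=0$ by the difference of the coefficient vectors and apply (2). ∎

We call $[L,R]$ the *capture window*, since it is the set of values at which record $i$ is interpolated. Its upper endpoint is the conformal cutoff of Gibbs et al. (2025).

**Theorem 1.** *Consider an adversary who knows all fitted coefficients, all covariates, and all responses except $y_i$. Up to null events, this adversary can recover $y_i$ exactly if and only if $N_i\ge1$. The average success probability over records is therefore at most $(m-1)p/n$.*

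*Proof.* Condition on the other responses. The complement of the $m-1$ windows consists of at most $m$ intervals, and on each of them all fits are constant. Any guess thus takes finitely many values on $\{N_i=0\}$ and is almost surely wrong. If $N_i\ge1$, then almost surely some fitted value lies strictly inside its window, and this identifies it as $y_i$. Finally, $\sum_iN_i=(m-1)p$. ∎

### 3.2 From One Level to the Whole Grid

A *subgrid of step* $\delta=h/m<1$ consists of the levels $\tau_j$ with $j$ in one residue class modulo $h$. It has at most $2/\delta$ levels. Its first level is at most $\delta$, and its last is at least $1-\delta$.

For $\theta\in(0,1/2)$, put $C_i=[F_i^{-1}(\theta),F_i^{-1}(1-\theta)]$. Let $Z_i$ count the subgrid levels at which the window of record $i$ lies in $C_i$ and has length at most $\epsilon$.

**Lemma 2.** *For any set $I$ of records, put $\bar Z=n^{-1}\sum_{i\in I}\mathbb EZ_i$. Then*
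$$\frac1n\mathbb E\,\#\{i\in I\text{ never interpolated on the subgrid}\}\le2\delta+2\theta+2\sqrt{M\delta\,(1+B/\epsilon+\bar Z)}.\tag{4}$$

*Proof.* Each fit also satisfies (1) with $\xi=0$ and some scores $a^\circ$. It therefore has at most $n\tau$ negative and $n(1-\tau)$ positive residuals. Moreover,
$$\tau\sum_i\hat y_i=\sum_ia_i^\circ\hat y_i\ge\sum_ia_i^\circ y_i\ge0,$$
and symmetrically $\sum_i\hat y_i\le nB$. Taking differences of (1) between consecutive subgrid levels and telescoping gives
$$\sum_{\text{steps}}\sum_i\Delta a_i\,\Delta\hat y_i=\delta\sum_{\text{steps}}\sum_i\Delta\hat y_i\le n\delta B.\tag{5}$$
All terms on the left are nonnegative by (2).

Call a component of the complement of a record's windows a *hole*. A missed response lies in a hole. Apart from at most $2n\delta$ records, its residual is positive at the first level and negative at the last. It therefore changes from positive to negative in a single step, and that step contributes at least the length of the hole to (5). So at most $n\delta B/\gamma$ of these responses lie in holes longer than $\gamma$.

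Now condition on the other responses. Between two consecutive holes meeting $C_i$ there is a connected union of windows contained in $C_i$. These unions are disjoint. At most $B/\epsilon$ of them are longer than $\epsilon$, and each of the others contains a window counted by $Z_i$. Hence the probability that $y_i$ lies in a hole of length at most $\gamma$ is at most
$$2\theta+\bar f\gamma(1+B/\epsilon+Z_i).$$
Adding the bounds and optimizing $\gamma$ proves (4). ∎

Lemma 2 requires no stability of the fit between levels. It is enough that most windows are much longer than the grid spacing.

## 4. Analysis of Memorization with Seller and Product Identifiers

### 4.1 Arbitrary Seller–Product Graphs

Suppose that the column space of $X$ is spanned by seller indicators and product indicators. This space already contains every attribute that depends on the seller alone or on the product alone. Each record is an edge of a bipartite multigraph. Let $v_i$ be an endpoint of record $i$ of smaller degree, and let $d_i$ be that degree.

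**Theorem 2.** *For every seller–product graph and all integers $d,k\ge1$,*
$$\frac1n\mathbb E\,\#\{i:\ d_i\le d,\ N_i<k\}\le42\left(\frac{M^4kd}{m}\right)^{1/9}.$$

The main step is the following bound at a single level.

**Lemma 3.** *At every grid level, the expected number of records with $d_i\le d$ whose window lies in $C_i$ and has length at most $\epsilon$ is at most $24n\sqrt{d\bar f\epsilon}/\theta$.*

*Proof.* Orient edges from sellers to products. Scores are then flows, and fitted values are differences of vertex potentials. The interpolated records form a spanning forest. The *room* on a forest edge is $1-a_k$ in the forward direction and $a_k$ in the backward direction. Both lie in $(0,1)$.

By (1), the net flow out of a vertex set with nonempty edge boundary is a nonconstant polynomial in $s$. Excluding countably many values of $s$, we may assume that it is never an integer.

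*Step 1: cutting the forest.* We use a standard tree clustering. Fix $K>0$, root each tree by a fixed rule, and weight vertices by their degrees in the full graph. Repeatedly mark a lowest vertex whose remaining subtree weighs more than $K$, and remove that subtree. This makes at most $2n/K$ marks. Also mark all lowest common ancestors of marked vertices, which at most doubles their number.

Call the components of the unmarked forest *pieces*. Each piece weighs at most $K$ and is joined to marked vertices by at most two forest edges, one above it and one below. If there are two, its *spine* is the path that begins with one of them and ends with the other. Each spine has its own lower marked vertex, so there are at most $4n/K$ spines.

*Step 2: few vertices are steep.* List the edges of a spine in either order. Let $c_0,c_1,\dots$ be their rooms, all taken along this order or all against it. This gives four sequences per spine.

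The entries of each sequence are distinct. Indeed, if two were equal, the part of the piece between those edges would have integer net outflow.

Call the vertex between edges $j-1$ and $j$ *steep* if, in one of the four sequences, there is $j'\ge j$ such that
$$c_j-c_{j-1}\ge\tfrac12,\qquad \min_{t\in[j,j']}c_t\ge\max_{t\notin[j,j']}c_t.\tag{6}$$

Each sequence has at most two such indices. Suppose that $j_1<j_2<j_3$ were three. Since $c_{j_1}>1/2$, all entries in $[j_2,j_2']$ exceed $1/2$. Since $c_{j_3-1}<1/2$, that interval ends before $j_3$, so $c_{j_2}\ge c_{j_3}$. But (6) at $j_3$ gives $c_{j_3}\ge c_{j_2}$, contradicting distinctness. Thus at most $36n/K$ vertices are marked or steep.

Call a record with $d_i\le d$ *exceptional* if $v_i$ is marked or steep, or if another record incident to the piece of $v_i$ has $0<|e_k|\le\epsilon$. A record touches at most two pieces. By Lemma 1(b), the expected number of exceptional records is at most
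$$36nd/K+4Kn\bar f\epsilon=24n\sqrt{d\bar f\epsilon}\qquad\text{for }K=3\sqrt{d/(\bar f\epsilon)}.\tag{7}$$

*Step 3: a short window forces an exception.* Suppose $R-L\le\epsilon$. We claim that record $i$ is exceptional in at least one of the solutions $+$ and $-$. Assume that it is exceptional in neither.

The difference $\Delta=a^--a^+$ is a circulation with $\Delta_i=1$. Every edge with $\Delta_k\ne0$ lies on a cycle that follows the direction of $\Delta$. The signed changes in fitted values sum to zero around this cycle. By (2), all terms are nonnegative except that of edge $i$, which is $-(R-L)$. For $k\ne i$, it follows that
$$\Delta_k\ne0\quad\Longrightarrow\quad\max(|e_k^+|,|e_k^-|)\le|e_k^+-e_k^-|\le\epsilon.$$

Consider the piece of $v_i$ in solution $+$. Apart from $i$, only forest edges incident to this piece carry any of $\Delta$. Each carries less than one unit, because its score is fractional.

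Any such edge off the spine cuts off a part of the piece with no other forest exit. It must carry an integer amount, and therefore carries nothing. Consequently the piece has a spine and $v_i$ lies on it. The unit flow at $v_i$ splits between its two spine edges as $\phi$ and $1-\phi$, with $0<\phi<1$. If the other endpoint of $i$ is in the piece, it also lies on the spine.

Order the spine so that this other endpoint, if present, comes after $v_i$. Measure flows and rooms in the direction in which $\phi$ flows on the edge just after $v_i$. The flow equals $\phi$ from $v_i$ to the other endpoint, or to the end of the spine, and equals $\phi-1$ elsewhere. A feasible flow on edge $t$ lies in $[c_t-1,c_t]$. Hence $c_t\ge\phi$ on that stretch and $c_t\le\phi$ elsewhere, which is the second condition in (6).

Since $v_i$ is not steep, the first condition fails. The two edges at $v_i$ therefore have total room
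$$c_j+(1-c_{j-1})<3/2$$
in the directions of $\Delta$.

Apply the same argument to solution $-$, with its own pieces and the circulation $-\Delta$. It concerns the same two edges, since they are the only edges at $v_i$ other than $i$ on which $\Delta\neq0$. Their total room in the directions of $-\Delta$ is again below $3/2$.

For one edge, however, the room along $\Delta$ in solution $+$ and the room along $-\Delta$ in solution $-$ add to $1+|\Delta_k|$. The four rooms thus add to exactly $3$. This contradiction proves the claim.

*Step 4: returning to the data.* Both solutions are determined by the responses other than $y_i$. If the window lies in $C_i$, each is the actual solution with conditional probability at least $\theta$. The lemma now follows from (7). ∎

*Proof of Theorem 2.* We may assume that the asserted bound is below one. Split the grid into $2k$ subgrids of step $\delta=2k/m$. Put
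$$w=Md\delta,\qquad\epsilon=\frac{w^{2/3}}{d\bar f},\qquad\theta=M^{1/3}w^{1/9}.$$
Then $\delta\le w^{1/3}$ and $\delta B/\epsilon=w^{1/3}$. Lemma 3 gives $\delta\bar Z\le48w^{1/3}/\theta$ for $I=\{i:d_i\le d\}$. The bound (4) is therefore at most $4\theta+2\sqrt{50}\,\theta\le19\theta$.

A record with $N_i<k$ is missed by more than half of the subgrids. Markov's inequality gives the bound $38\theta$, which implies the theorem. ∎

Call a sequence of designs *balanced* if $\max_id_i=O(n/p)$. For balanced designs and bounded $M$, Theorems 1 and 2 determine the threshold. The fraction of records with $N_i\ge2$ tends to zero if $mp/n\to0$, and to one if $mp/n\to\infty$. Some balance is necessary: if half the records share one covariate vector, at most $m-1$ of them are ever interpolated.

### 4.2 Record-Level Covariates and the Unsorted Generator

Now suppose only that the column space contains the indicators of a partition of the records into $S$ groups, such as sellers. The remaining $p-S$ features are arbitrary.

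**Theorem 3.** *Suppose every group has at most $d$ records, and put $\nu=d(p-S)/n$. For an absolute constant $C$ and every integer $k\geq1$,*
$$\frac1n\mathbb E\,\#\{i:N_i<k\}\le C\left(\frac{M^4kd}{m}\right)^{1/9}+C(M\nu)^{1/3}.$$

*Proof.* Keep $\delta,w,\epsilon$ as above and put $\eta=w^{1/3}$. The interpolated rows span $\mathbb R^p$, so every group contains one. Hence at most $p-S$ groups contain more than one.

Call a record exceptional if its group has several interpolated records, or another record with $0<|e_t|\le\epsilon/\eta$. By Lemma 1(b), the expected number of exceptional records is at most $n(\nu+2\eta)$.

Suppose that record $i$ has a finite window and is not exceptional in solution $+$. Let its group have size $d_g$, and suppose that $\tau d_g$ is at least $2\eta$ from the integers. For small $s$, the group's single fractional score is at most $1-\eta$.

In passing to solution $-$, the scores of the group's other records fall by a total of one. At least $\eta$ of this fall is carried by records with $|e_t^+|>\epsilon/\eta$. By (3), $R-L>\epsilon$.

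At most $8\eta/\delta+2d$ subgrid levels violate the condition on $\tau d_g$. As in Step 4, we obtain $\delta\bar Z\le C(\eta+\nu)/\theta$. Apply (4) with $\theta^3=M(\eta+\nu)$ and conclude as before. The claim is trivial if this $\theta$ is at least $1/2$. ∎

Sorting is not needed for the generator to emit copies. Define its *copy rate* as $n^{-1}\sum_i\Pr\{\hat Y(x_i)=y_i\}$.

**Proposition 1.** *For any design containing $S$ group indicators, the unsorted QRGMM has copy rate at least $S/(2n)-5\sqrt M/m$.*

*Proof.* Give the pair $(i,j)$ the weight $\min\{a_i(\tau_j),1-a_i(\tau_j)\}\le1/2$. A group's weight at level $j$ is at least the distance of $jd_g/m$ from the integers, up to an error that vanishes with $s$. With $m'=m/\gcd(m,d_g)$, the average of this distance over $0\le j<m$ is at least $\frac14-\frac1{4m'^2}\ge\frac14-\frac{d_g}{4m}$. The total weight is thus at least $(mS-n)/4$, up to the same vanishing error.

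Consider pairs whose record is not interpolated at the next level. Split them according to whether the next residual exceeds $\epsilon$ in absolute value. By Lemma 1(b) and (5), their expected weight is at most
$$mn\bar f\epsilon+\frac{nB}{m\epsilon},$$
whose minimum is $2n\sqrt M$. Each remaining pair of positive weight gives a flat cell at $y_i$ and contributes $1/(mn)$ to the copy rate. The rate is therefore at least $S/(2n)-(1/2+4\sqrt M)/m$. ∎

### 4.3 Practical Choice of $m$

The rule $m=\sqrt n$ comes from an error analysis with $p$ fixed. In balanced seller–product designs, it memorizes almost all records as soon as $p\gg\sqrt n$.

Our constants are too large to be informative at the sample sizes of Zhang et al., but a direct count applies there. Since $\sum_iN_i\ge(m-1)p$, the sorted generator has copy rate at least $((m-1)p-n)/(mn)$. Their synthetic design has $n=8000$, $m=90$ and rank $409$ if its graph is connected. For the sorted linear QRGMM, at least $3.9\%$ of draws at training covariates are then exact copies.

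With about $n/p$ records per seller, the natural sampling error of a seller's quantile is of order $\sqrt{p/n}$. Matching the interpolation error $1/m$ to it suggests $m\asymp\sqrt{n/p}$. By Theorem 1, this limits exact recovery to a fraction $O(\sqrt{p/n})$ of the records. It gives no protection against approximate inference.

## 5. Extension to Reconstruction without Side Information

With identifiers alone, a fitted value can repeat without being a sales figure, because it may be an alternating sum along an unchanged forest path. We now give two settings in which the true figure can be recognized.

### 5.1 Identifiers with a Pretrained Backbone

Zhang et al. envisage both a large historical corpus and borrower-specific data. Suppose that a model trained on a separate corpus, such as their DeepFM, supplies fixed offsets $g_i(\tau)$. Seller and product effects are fitted to $y_i-g_i(\tau)$, and the reported quantile is $g_i(\tau)+x_i^\top\hat\beta(\tau)$. Let $N_i$ count the reported quantiles equal to $y_i$.

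**Assumption 2.** The offsets and their first two derivatives in $\tau$ are bounded by $G$. For $j\ne j'$, the alternating sum of $g_i(\tau_j)-g_i(\tau_{j'})$ around every cycle of the multigraph is nonzero.

For example, the cycle condition holds almost surely if $g_i(\tau)=z_i^\top\gamma(\tau)$, the record-level covariates $z_i$ have a joint density, and the vectors $\gamma(\tau_j)$ are distinct.

**Theorem 4.** *Under Assumptions 1 and 2, Theorem 2 holds with $M=\bar f(B+5G)$. Almost surely, the only value that can repeat among the reported quantiles of record $i$ is $y_i$. In particular, if $N_i\ge3$, the unique largest jump of its sorted default curve is at $l=ry_i$.*

*Proof.* Lemmas 1 and 3 concern one level and are unaffected by offsets. In (5), the identifier effects contribute at most $n\delta(B+2G)$. The offsets contribute $\sum_i\sum_{\text{steps}}\Delta a_i\Delta g_i$, which is at most $3n\delta G$ by summation by parts. This proves the first claim.

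A reported quantile of record $i$ equals $g_i(\tau)$ plus the alternating sum of $y_k-g_k(\tau)$ along the forest path joining its endpoints. If two levels use different paths, the difference of the quantiles is a nonconstant affine function of $y$, and is almost surely nonzero. If they use the same path, Assumption 2 excludes equality unless that path is edge $i$ itself.

The sorted generator therefore has no atoms other than $y_i$ and its two end values. An end value different from $y_i$ has mass $1/m$. ∎

Sampling access is enough. Suppose all $d_i\le d$, $M$ is bounded, and $d\ll T\ll m$. Taking $k=\lceil m/\sqrt{dT}\rceil$ shows that $T$ draws from the sorted generator contain exactly one repeated value, namely $y_i$, with probability tending to one on average over $i$.

### 5.2 Continuous Features

Memorization also occurs without identifiers.

**Assumption 3.** The records are i.i.d., with $x_i=(1,z_i)$ and $y_i=x_i^\top\beta+\varepsilon_i$. Here $z_i$ is nondegenerate Gaussian and independent of $\varepsilon_i$. The error has a fixed density $f$ on $[0,B]$ that is Lipschitz and bounded away from zero there. For some $c_0>0$, $n^{c_0}\le p\le n^{1-c_0}$.

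Given $x$, the *repetition decoder* returns any value $x^\top\hat\beta(\tau_j)=x^\top\hat\beta(\tau_{j'})$ with $\hat\beta(\tau_j)\ne\hat\beta(\tau_{j'})$. The fitted quantiles at one additional random point reveal which coefficient vectors differ.

**Theorem 5.** *Under Assumption 3, the decoder almost surely returns no wrong value at any $x_i$, and returns nothing at an independent new covariate vector. If $mp/n\to\infty$, the fraction of responses it recovers tends to one in probability. If $mp/n\to0$, every decoder recovers a vanishing fraction.*

By equivariance, take $\beta=0$ and $z_i\sim N(0,I)$. Assumption 1 then holds conditionally on the design. The fits are almost surely unique, so we may set $\xi=0$.

Put $\kappa=p/n$, and call an event *overwhelming* if its complement has probability smaller than every power of $1/n$. We need a leave-one-out estimate in the tradition of El Karoui et al. (2013). Gibbs and Candès (2025) conjectured a related formula for proportional dimension.

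**Proposition 2.** *Fix $\eta\in(0,1/4)$. For $\tau\in[\eta,1-\eta]$, let $b$ be the fit without record $n$, and put $\ell=\kappa/f(F^{-1}(\tau))$. There are $c>0$, a variable $D$ and an overwhelming event, the last two independent of $y_n$, with the following properties. For large $n$, uniformly in $\tau$, we have $\|D\|_{L^2}\le n^{-c}\kappa$. On the event, for every $y_n$,*
$$|\hat\beta(\tau)-b|\le D,\qquad\big|x_n^\top(\hat\beta(\tau)-b)-(\tau-a_n)\ell\big|\le D.$$

The proof is in Appendix A.

*Proof of Theorem 5.* Almost surely, every $p$ rows are linearly independent. Consider different interpolated sets $h,h'$ with $i\notin h$, and pick $k\in h\setminus h'$. The coefficient of $y_k$ in $x_i^\top X_h^{-1}y_h-x_i^\top X_{h'}^{-1}y_{h'}$ is nonzero, so this difference is almost surely nonzero. Thus a returned value equals $y_i$. A new covariate vector almost surely separates distinct coefficient vectors. The final claim follows from Theorem 1.

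Next, let $\tau,\tau'\in[\eta,1-\eta]$ satisfy $\tau'-\tau\asymp\kappa$. We show that $E=\{\hat\beta(\tau)=\hat\beta(\tau')\}$ has vanishing probability. By (1) and exchangeability,
$$(\tau'-\tau)\Pr(E)=\mathbb E[(a_n'-a_n)\mathbb I_E].\tag{8}$$
On $E$, Proposition 2 gives $|b-b'|\le D+D'$. Since $x_n$ is independent of $b-b'$, we have $|x_n^\top(b-b')|\le|b-b'|\log n$ with overwhelming probability. Also $\ell'=\ell(1+O(\kappa))$. Therefore
$$|a_n'-a_n|=O\big(\kappa+(D+D')\log n/\kappa\big).$$
On $E$, the score can change only if record $n$ is interpolated. Its window has length within $2D$ of $\ell$. Integrating over $y_n$ shows that (8) is $o(\kappa)$, as required.

Finally, suppose $m\kappa\to\infty$. Fix $t>0$ and put $k=\lceil t\kappa m\rceil$. Apply Lemma 2, with $\epsilon=\kappa/(2\bar f)$, to the odd and the even multiples of $k/m$. Proposition 2 holds for every $\eta$, so $\delta\bar Z\to0$. Both subgrids therefore interpolate all but an expected fraction $O(\sqrt t)+o(1)$ of the records.

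Such a record is decoded unless the two fits coincide. In that case the fit is constant between the two levels, so it repeats at a neighbouring multiple of $k/m$. There are $O(1/(t\kappa))$ multiples. By the preceding paragraph, with $\eta$ arbitrary, a vanishing expected fraction of them repeat. Each involves $p$ records, so $o(n)$ records are affected. Letting $t\to0$ completes the proof. ∎

## 6. Conclusion

The grid size of QRGMM governs disclosure as well as accuracy. For balanced seller–product designs and for Gaussian features, memorization changes from negligible to almost complete at $m\asymp n/p$. In the settings of Section 5, the memorized figures can be identified one record at a time.

Three questions remain open. We do not claim that the exponent $1/9$ is sharp. The per-record theorems do not cover two comparably large identifier fields fitted jointly with record-level covariates, although Proposition 1 does. Nor do they cover a DeepFM trained end to end by stochastic gradient descent.

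## Appendix A. Proof of Proposition 2

We use $n$ records and an independent covariate vector $x=(1,z)$. Replacing $n$ by $n-1$ has a negligible effect on $\ell$. Shift the responses so that $F(0)=\tau$, and put $f_0=f(0)$ and $\vartheta=\kappa^{1/4}+p^{-1/2}$.

The notation $\tilde O$ hides powers of $\log n$. For random quantities it holds with overwhelming probability. All variables below have polynomially bounded moments, so exceptional events are negligible in expectations.

For a *force* $u\in\mathbb R^p$, define
$$\Phi(u)=\max_{|b|\le\kappa^{1/4}}\Big\{u^\top b-\sum_k\rho_\tau(y_k-x_k^\top b)\Big\}.$$
The maximizers $b(u)=(\alpha(u),\gamma(u))$ are the subgradients of this convex function. An added record with score $a$ acts as the force $(\tau-a)x$. For a force independent of the data, an interior maximizer is almost surely unique, by the spanning argument of Section 3.1.

**Step 1: uniform bounds.** We claim that, for all $|u|,|u'|\le p$, the maximizers are interior and
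$$|b(u)-b(u')|=\tilde O(\kappa),\qquad b(u)=\frac1{nf_0}\sum_k\psi_kx_k+\tilde O(\kappa^{3/4})=\tilde O(\sqrt\kappa),\tag{A1}$$
where $\psi_k=\tau-\mathbb I\{y_k<0\}$. This is a Bahadur expansion of the type in He and Shao (2000).

We use two standard facts. First, over a class of sets of VC dimension $O(p)$, we have $|P_nA-PA|=\tilde O(\sqrt{\kappa PA}+\kappa)$ uniformly (Boucheron et al., 2005, Theorem 5.1). Second, a $j\times p$ standard Gaussian matrix has norm above $\sqrt j+\sqrt p+t$ with probability at most $e^{-t^2/2}$. A union bound then gives $\sum_{k\in J}|w^\top x_k|=\tilde O(|J|+p)$ for all sets $J$ and unit vectors $w$.

Let $H_n(b)=n^{-1}\sum_kx_k\mathbb I\{y_k<x_k^\top b\}$ and $H=\mathbb EH_n$. Apply the first fact to the sets $\{x^\top b'\le y<x^\top b,\ \pm w^\top x>t\}$, and integrate over $0\le t\le\log n$. It also shows that only $\tilde O(p)$ records have $|w^\top x_k|>\log n$, and the second fact controls their contribution. Hence
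$$|(H_n-H)(b)-(H_n-H)(b')|=\tilde O\big(\sqrt{\kappa|b-b'|}+\kappa\big).\tag{A2}$$

We also have $\nabla H(b)=f_0I+O(|b|)$ in operator norm and $|H_n(0)-\tau\bar x|=\tilde O(\sqrt\kappa)$. At most $p$ residuals vanish, so optimality gives
$$H_n(b(u))-\tau\bar x=-\mu b(u)+\tilde O(\kappa),$$
with $\mu\ge0$ and $\mu=0$ in the interior. Taking the inner product with $b(u)$ excludes $|b(u)|=\kappa^{1/4}$. Applying (A2) to two maximizers, and then to $b(u)$ and $0$, proves (A1). By convexity, these are also all the unconstrained maximizers.

**Step 2: smoothing by distant records.** Call a record *far* if $F(y_k)\notin[\eta/2,1-\eta/2]$. Condition on the set of far records and on all other records. We may assume that there are $n_f\ge\eta n/2$ far records. Then
$$\Xi=\sum_{\text{far}}\psi_kx_k=(\tau n_f-J,\zeta),\qquad J\sim\mathrm{Bin}(n_f,\tfrac12).$$
Given the responses, $\zeta\sim N(0,VI)$ with $V=\sum_{\text{far}}\psi_k^2\asymp n$.

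Replace each far loss by its linear minorant $\psi_k(y_k-x_k^\top b)$. Up to a constant, the value becomes $\tilde\Phi(\Xi+u)$, where $\tilde\Phi$ involves only the other records. Given the responses and $\zeta$, each far $z_k$ is Gaussian with mean $\psi_k\zeta/V$ and covariance at most $I$. For $u$ independent of the data, all far fitted values are therefore $\tilde O(\kappa^{1/4})$, and the minorants are exact. So, with overwhelming probability, the two problems have the same value and maximizer. We use them interchangeably.

Substituting (A1), and using the independence of $\zeta$ from the other records, gives
$$\zeta^\top\gamma(u)/V=\ell+\tilde O(\vartheta\kappa).\tag{A3}$$

From now on, let $u=(s_0,s_1g)$, where $s_0,s_1$ are bounded constants and $g$ is an independent standard Gaussian vector. We claim that, for $|s|\le1$,
$$\mathbb E\,x^\top b(u+sx)=\mathbb E\alpha(0)+s\ell+\tilde O(\vartheta\kappa).\tag{A4}$$

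For the slope part, put $\zeta'=\zeta+s_1g+sz$. Conditionally on the responses, $\mathbb E[z\mid\zeta']=s\zeta'/(V+s_1^2+s^2)$. By (A3), the slope part has mean $s\ell+\tilde O(\vartheta\kappa)$.

The intercept is nondecreasing in the first coordinate of the force. It is thus bracketed by the intercepts at $(\Xi_1\pm j_0,\zeta')$ for a fixed integer $j_0$. Each of these vectors is within total variation $O(n^{-1/2})$ of $\Xi$: the binomial shift costs $O(n^{-1/2})$, and the change of variance costs $O(\sqrt p/n)$. All intercepts are $\tilde O(\sqrt\kappa)$, so their means differ by $\tilde O(\kappa p^{-1/2})$. This proves (A4).

**Step 3: stability.** Put $\epsilon=\vartheta^{1/3}$. We show that
$$\mathbb E|b(u)-b(0)|^2=\tilde O(\epsilon\kappa^2).\tag{A5}$$

Add an independent record $(x,y)$. Solve the enlarged problem with the forces $u_j=ju-(\tau,0)$, $j=0,1$. By optimality and (A1),
$$\sum_k(a_k^1-a_k^0)(e_k^0-e_k^1)=u^\top(b^1-b^0)=\tilde O(\sqrt p\,\kappa),$$
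and all terms are nonnegative. The new record has $e^j>0$ exactly when $y>R^j:=x^\top b(u_j+\tau x)$. If $e^0>0\ge e^1$, one of three events occurs.

1. We have $0<e^0\le\epsilon\kappa$. This has probability $O(\epsilon\kappa)$.
2. We have $e^1=0$ and $a^1\le\epsilon$. Then $y$ lies between $x^\top b(u_1+(\tau-\epsilon)x)$ and $R^1$. By (A4), this has probability $\tilde O(\epsilon\kappa)$.
3. The record's term in the sum exceeds $\epsilon^2\kappa$. By exchangeability, this has probability $\tilde O(\sqrt p/(n\epsilon^2))=\tilde O(\epsilon\kappa)$.

Exchanging the indices gives $\mathbb E|F(R^1)-F(R^0)|=\tilde O(\epsilon\kappa)$.

The two forces defining $R^j$ are $ju+(0,\tau z)$. Given $z$, their common part can be absorbed into $\zeta$ at a total variation cost of $O(|z|/\sqrt n)$. Therefore
$$\mathbb E\min\{\kappa,\ |F(x^\top b(u))-F(x^\top b(0))|\}=\tilde O(\epsilon\kappa).$$
Here $x$ is independent of both fits. By (A1), the two arguments of $F$ are $\tilde O(\sqrt\kappa)$ and differ by $\tilde O(\kappa)$. Since $f$ is bounded below near zero and $\mathbb Exx^\top=I$, (A5) follows.

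**Step 4: a quadratic expansion.** Put $\mathcal R(u)=\Phi(u)-\Phi(0)-u^\top b(0)$. We claim that
$$\|\mathcal R(u)-s_1^2\ell/2\|_{L^2}=\tilde O(\sqrt\epsilon\,\kappa).\tag{A6}$$

By convexity and (A5), we may set $s_0=0$ within this error. By (A5) and the Gaussian Poincaré inequality, we may then replace $\mathcal R$ by its mean over $g$. That mean is
$$\int_0^{s_1}\mathbb E_g[g^\top\gamma(0,sg)]\,ds.$$

Fix $s\ne0$ and set $h(\zeta)=\mathbb E_g\tilde\Phi(\Xi_1,\zeta+sg)$. Gaussian integration by parts shows that the integrand is $s\operatorname{tr}\nabla^2h$, and that
$$s\nabla^2h=\mathbb E_g[g(\gamma(0,sg)-\gamma(0))^\top].$$
Bessel's inequality and (A5) give $s^2\mathbb E\|\nabla^2h\|_F^2=\tilde O(\epsilon\kappa^2)$. Now use the Gaussian Bochner identity, conditionally on everything except $\zeta$:
$$\mathbb E\big(\operatorname{tr}\nabla^2h-\zeta^\top\nabla h/V\big)^2=\mathbb E\|\nabla^2h\|_F^2+\mathbb E|\nabla h|^2/V.$$
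The last term has mean $\tilde O(\kappa^2/p)$. By (A3), $\zeta^\top\nabla h/V=\ell+\tilde O(\vartheta\kappa)$. The integrand is thus $s\ell+\tilde O(\sqrt\epsilon\,\kappa)$ in $L^2$, proving (A6).

**Step 5: uniformity in the force.** Let $x'$ be an independent copy of $x$. The function $(s,s')\mapsto\mathcal R(sx+s'x')$ is convex. Let $E$ be its largest deviation from $\ell(s^2+s'^2)/2$ on a grid of mesh $\varrho=\epsilon^{1/6}$ in $[-2,2]^2$. By (A6), $\|E\|_{L^2}=\tilde O(\sqrt\epsilon\,\kappa/\varrho)$.

On $[-3/2,3/2]^2$, convex interpolation bounds the deviation above by $O(E+\ell\varrho^2)$. Reflection through a nearby grid point gives the same bound below. Difference quotients then show that all subgradients on $[-1,1]^2$ are within $O(E/\varrho+\ell\varrho)$ of $\ell(s,s')$. This error is $\tilde O(\epsilon^{1/6}\kappa)$ in $L^2$.

At $s'=0$, the first coordinate controls $\sup_{|s|\le1}|x^\top(b(sx)-b(0))-s\ell|$. The second controls the norm, because
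$$\sup_{|s|\le1}|b(sx)-b(0)|^2\le\mathbb E_{x'}\sup_{|s|\le1}\big|x'^\top(b(sx)-b(0))\big|^2.$$
All suprema include every maximizer. Take $D$ to be the sum of the first supremum and $\sup_{|s|\le1}|b(sx)-b(0)|$. Since $\epsilon$ is polynomially small in $n$, the proposition follows. ∎
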